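# A Direct Hardness Proof for Multidimensional k-Anonymity with Local Recoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du, Xia, Tao, Zhang and Zhu showed that minimizing the largest perimeter in a k-anonymous partition is NP-hard for k ≥ 3, and is hard to approximate within any ratio below 5/4. We obtain both results from one short reduction from Exact Cover. It has explicit coordinates, needs no planar satisfiability or graph drawing, and is verified by counting and parity. For every fixed k ≥ 3 and dimension d ≥ 2, it excludes every constant ratio below 2 unless P = NP. We also prove the guarantee of their approximation algorithm, with distances measured in the maximum norm.

## 1 Introduction

Deleting the names from a table does not make it safe to publish. A hospital record that shows an age of 47 and a height of 191 may fit only one patient. Under *k-anonymity*, such identifying values are replaced by ranges that at least k records share. Patients at (47, 191), (44, 185) and (50, 188), for instance, could all be published as ([44, 50], [185, 191]). The narrower the ranges, the more useful the table.

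Du et al. [4] studied how narrow they can be made. Their main results are that the problem is NP-hard for k ≥ 3 and admits no polynomial-time approximation ratio below 5/4 unless P = NP. They report a reduction from planar 3SAT, inspired by [9], but do not print its details. This paper makes the following contributions.

- First, we prove both results in full for every fixed k ≥ 3 and d ≥ 2, with 2 in place of 5/4. The only outside fact used is the NP-completeness of Exact Cover. The instance is a grid in which sets run vertically, elements run horizontally, and each membership is recorded by moving one point. Crossings need no gadget, because one direction passes single points and the other passes pairs.
- Second, to cover the remaining theorem of [4], we give a short analysis of their NNG algorithm. They leave the distance function unspecified. For the maximum norm, we prove ratio 4d, and hence their ratio 6d, in O(dN²) time on N points.

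Section 2 fixes the notation, Section 3 contains the reduction, and Section 4 treats the algorithm. Section 5 discusses earlier work and concludes.

## 2 Problem Definition

We use the model of [4], where a record with d numeric identifying attributes is a point of ℝ^d.

**Definition 1 (k-Anonymous Partition)** A *k-AP* of a finite set S ⊂ ℝ^d is a partition of S into *clusters* of at least k points each.

**Definition 2 (MAXSIZE)** The *size* of a cluster is the sum of the d side lengths of its minimum axis-parallel bounding rectangle (MBR). The *MAXSIZE* of a k-AP is the largest size of its clusters.

The perimeter of an MBR, meaning its total edge length, is 2^(d−1) times the size. This factor affects neither optimal partitions nor approximation ratios.

**Problem 1 (OPT-k-AP)** Given S with |S| ≥ k, find a k-AP of minimum MAXSIZE. We write OPT for this minimum.

## 3 Hardness of the Problem

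Both theorems hold even when the input consists of distinct points with integer coordinates.

**Theorem 1** *For every fixed k ≥ 3 and d ≥ 2, the OPT-k-AP problem is NP-hard.*

**Theorem 2** *For every fixed k ≥ 3, d ≥ 2 and ρ < 2, no polynomial-time algorithm approximates OPT-k-AP within ratio ρ, unless P = NP.*

We reduce from Exact Cover, which is NP-complete [8]. Its input is a list of nonempty sets A₁, …, Aₙ ⊆ {1, …, m}. The question is whether there is J ⊆ {1, …, n} such that each element i lies in A_j for exactly one j ∈ J.

### 3.1 The Construction

A *site* is an element of ℤ², and two sites are *adjacent* if they are at distance 1. For now a site may hold several points; we separate them in Section 3.3. Draw the following curves.

- For each set A_j, *loop j* is the boundary of [4j, 4j+2] × [0, 4m+2].
- For each element i, *short row i* is [4, 4n+2] × {4i−2}, and *long row i* is [3, 4n+3] × {4i}.

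A site on a curve is a *node* if both its coordinates are even, and a *link* otherwise. Nodes and links alternate along each curve. Links have odd coordinate sum, so no two are adjacent. A link lies on exactly one curve, and the nodes adjacent to it are its neighbors on that curve. A node is either a corner of a loop or the crossing of a loop and a row.

Give each loop link *demand* 1 and each row link *demand* 2. Place the points as follows (see Figure 1).

1. On a link of demand δ, put k − δ points.
2. On a corner, put 1 point. On a crossing, put 1 + 2 = 3 points.
3. Whenever i ∈ A_j, move one point from (4j, 4i−2) to (4j, 4i).

A node that ends up with t points is a *t-node*. Step 3 creates a 2-node on short row i and a 4-node on long row i.

```
               loop 1      loop 2
               1  a  1     1  a  1
               a     a     a     a
long  row 2 b  4  b  3  b  4  b  3  b
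               a     a     a     a
short row 2    2  b  3  b  2  b  3
               a     a     a     a
long  row 1 b  4  b  3  b  3  b  3  b
               a     a     a     a
short row 1    2  b  3  b  3  b  3
               a     a     a     a
               1  a  1     1  a  1
```

**Figure 1. Points per site for A₁ = {1, 2} and A₂ = {2}. Here a = k − 1 and b = k − 2.**

A loop has as many nodes as links. A short row has 2n nodes and 2n − 1 links, and a long row has 2n nodes and 2n + 1 links. In Step 2, each loop contributes 1 point to each of its nodes, and each row contributes 2. So the number of points on nodes equals the total demand. Writing L for the number of links, we conclude that

> there are exactly kL points. (1)

### 3.2 Correctness

Call a cluster *local* if its points occupy one site or two adjacent sites. An *orientation* directs each link to an adjacent node. It is *exact* if the demands of the links directed to each t-node sum to t.

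**Lemma 1** *There is a k-AP with only local clusters if and only if there is an exact orientation.*

**Proof.** Given an exact orientation, let each link of demand δ take δ points from the node it is directed to. This partitions all points into local clusters of k points.

Conversely, take a k-AP with only local clusters. Every link holds a point, since k ≥ 3, and no cluster meets two links. By (1), there are at most L clusters. So there are exactly L, one for each link, and each has exactly k points. The cluster of a link of demand δ therefore consists of all k − δ points of the link and δ points of one adjacent node. Direct the link to that node. Every point is used once, so the orientation is exact. ∎

**Lemma 2** *There is an exact orientation if and only if there is an exact cover.*

**Proof.** Take an exact orientation. Row links have even demand, so the number of loop links directed to a t-node has the parity of t. Thus a 1-node or 3-node receives exactly one of its two loop links. A 2-node or 4-node receives both (a *sink*) or neither (a *source*).

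As we walk around a loop, the direction of its links reverses exactly at the sinks and sources, so these alternate. The 2-nodes and 4-nodes alternate too, by Step 3. Hence either all the 2-nodes of a loop are sinks or none is. Let J be the set of loops whose 2-nodes are sinks.

Now consider short row i. Each of its 2n nodes receives exactly one row link, except that a 2-node that is a sink receives none. The row has 2n − 1 links, so there is exactly one exception. That is, exactly one j ∈ J has i ∈ A_j.

Conversely, let J be an exact cover. Orient loop j cyclically, with its left side running upward if j ∈ J and downward otherwise. Then reverse the link (4j, 4i−1) for each i ∈ A_j. If j ∈ J, the 2-nodes of loop j become sinks and its 4-nodes become sources. If j ∉ J, the opposite happens.

The corners are now satisfied. Every crossing needs exactly one row link, except that on the loops of J a 2-node needs none and a 4-node needs two. Since J is an exact cover, each row contains exactly one such exceptional node. Direct the links of each short row away from its exceptional node, and the links of each long row toward its exceptional node. The resulting orientation is exact. ∎

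### 3.3 Proof of Theorems 1 and 2

Fix an integer c ≥ 3 with (2c − 1)/(c + 1) > ρ, which is possible because ρ < 2. For ρ < 5/4, the choice c = 3 suffices. Replace the t points on each site (x, y) by

(ckx + s, cky), for s = 0, …, t − 1.

Since t ≤ max(k − 1, 4) ≤ k + 1, we have 0 ≤ s ≤ k, so all points are distinct. If d > 2, append zero coordinates. The resulting set has kL = O(kmn) points and is built in polynomial time.

If the sites of a cluster have an MBR of size σ, the cluster now has size between ckσ − k and ckσ + k. A local cluster has σ ≤ 1, and any other cluster has σ ≥ 2. By Lemmas 1 and 2,

- if there is an exact cover, then OPT ≤ (c + 1)k;
- otherwise, OPT ≥ (2c − 1)k.

A ρ-approximation thus returns a partition with MAXSIZE below (2c − 1)k exactly when an exact cover exists. This proves Theorem 2, and taking ρ = 1 proves Theorem 1. ∎

## 4 The NNG Algorithm

This section is independent of Section 3. All distances are in the maximum norm. The Nearest-Neighbor-Group algorithm of [4] works as follows.

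1. For each s ∈ S, let B(s) be the MBR of s and the k − 1 other points closest to s.
2. Scan these rectangles, keeping each one that is disjoint from all those kept so far.
3. Form one cluster from the points inside each kept rectangle.
4. Add every remaining point to the cluster of the closest kept rectangle.
5. Cut each cluster of 2k or more points into parts of k to 2k − 1 points.

**Theorem 3** *With distances in the maximum norm, NNG returns a k-AP of MAXSIZE at most 4d · OPT. On N points it takes O(dN²) time.*

**Proof.** The kept rectangles are disjoint and contain at least k points each, so the output is a k-AP.

Let r = OPT. The cluster of s in an optimal partition contains at least k − 1 other points, all within distance r of s. Hence all of B(s) is within distance r of s. Since B(s) meets a kept rectangle, possibly itself, s is within distance r of a kept rectangle.

After Step 4, every point in the cluster of a kept rectangle B(p) is therefore within r of B(p), and so within 2r of p. Each side of that cluster's MBR is at most 4r, and Step 5 cannot increase it.

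Each of Steps 1–4 takes O(dN) time per point, using linear-time selection in Step 1. Step 5 takes O(N) time. ∎

## 5 Related Work and Conclusions

The problem, the NNG algorithm and the original forms of Theorems 1–3 are due to Du et al. [4]. Because their hardness proof is not printed, we can compare only with the route they describe.

The closest other hardness proofs that we know also start from a planar problem. Zeng et al. [11] reduce planar circuit satisfiability to Euclidean *r-gather*, which measures a cluster by its diameter. Van Dijk et al. [3] use that reduction to exclude ratios below 2 in graph metrics. Van Bevern et al. [2] show that partitioning a grid graph into three-vertex paths is NP-hard by embedding hard planar instances in the grid. Each route needs a prior hardness theorem for planar instances and a geometric layout of them. Section 3 needs neither, and one construction serves all k ≥ 3.

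Several of our ingredients are known. Orientations with edge weights 1 and 2 underlie the constraint logic of Hearn and Demaine [6]. The MIT Hardness Group [5] develops graph orientation as a general source of planar reductions, and our loops play the role of their duplicators. Jansen et al. [7] use the idea that arcs of different capacities can cross at a shared vertex, in order to planarize all-or-nothing flow. Section 4 uses the standard greedy argument for clustering with a minimum cluster size (see [1, 3, 11]), and we claim no novelty for it. The clustering view of anonymity itself is developed in [1], and the partitioning view in [10].

What this paper adds is the grid of loops and rows, which encodes an arbitrary set system directly, together with the count (1) that lets its curves cross safely. For k ≥ 3 in the plane, and assuming P ≠ NP, our results place the best polynomial-time ratio between 2 and 8. We do not determine its exact value.
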